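# On the Weibull Shape of the Best Outcome of a Self-Adaptive Evolution Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random search on a function of $d$ variables with a nondegenerate minimum, the best value has a Weibull limit with shape $d/2$. We extend this theorem to the best outcome of $k$ independent runs, of $n$ steps each, of the $(1,\lambda)$ evolution strategy with log-normal self-adaptation. The objective function must have a unique, well separated global minimum with a continuous, positive, homogeneous leading term of some degree $p$. Let $k\to\infty$ and $(\log k)/n\to\theta$. We find finite thresholds $\theta_0\le\theta_c$ such that the limit is Weibull for every $\theta\in(\theta_0,\infty]$. In this range the shape increases strictly up to $\theta_c$, and from there on equals the random search value $d/p$. If the strategy converges linearly on the leading term, or if that term is quadratic and $\lambda$ is large, then $\theta_0=0<\theta_c$ and every shape in $(0,d/p]$ occurs. We also compute the limit of the shape as $\lambda\to\infty$.

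**Keywords:** extreme values, evolution strategies, random search, ratio limit theorem

**AMS Subject Classification:** 60G70, 60F10, 60J05, 90C59

## 1. Introduction

A run of a stochastic optimizer with $n$ steps returns a random outcome $Y_n$, the smallest objective value it has met. In practice the run is repeated $k$ times and the smallest outcome $M_{n,k}$ is kept. The natural approximation for the distance of $M_{n,k}$ from the minimum $g_{\min}$ is, after scaling, the Weibull distribution

$$1-\exp(-y^{\alpha}),\qquad y>0 .$$

We write the shape $\alpha$ as a positive number. A small shape means that the outcomes cluster strongly near the optimum.

Hüsler, Cruz, Hall and Fonseca (2003, Theorem 3) proved that random search, which samples i.i.d. points, gives $\alpha=d/2$ when the objective function has a nondegenerate Hessian at its minimum. For related results with independent points see de Haan (1981), Zhigljavsky and Žilinskas (2008) and Kontoyiannis and Meyn (2026), and for noisy evaluations Zhou and Spall (2026). Hüsler *et al.* also simulated two evolution strategies, whose steps are dependent, and estimated shapes below $d/2$. They expected a limit whose shape depends on $n$, but had no analytical result for these optimizers. See also Hüsler (2010).

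The theory of evolution strategies has since concentrated on typical runs. Auger (2005) analyzed the self-adaptive strategy through a normalized Markov chain. For step-size adaptive strategies with recombination, Touré *et al.* (2023) proved linear behavior and a central limit theorem on scaling-invariant functions. Gissler (2026) obtained local linear convergence on smooth functions by coupling with the quadratic model. These results do not determine the law of $M_{n,k}$, which depends on runs of probability about $1/k$.

We derive this law for the self-adaptive strategy simulated by Hüsler *et al.* We assume a unique, well separated minimum with a homogeneous leading term $Q$ of degree $p$. No rate is required of the remainder, and local minima are allowed. A convex function $\Lambda$, which depends on the objective function only through $Q$, determines two thresholds $\theta_0\le\theta_c$. If $k\to\infty$ and $(\log k)/n\to\theta>\theta_0$, our main result (Theorem 2) gives a Weibull limit with $\alpha=s/p$, where

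$$s\Lambda'(s)-\Lambda(s)=\theta\quad\text{if }\theta<\theta_c,\qquad\qquad s=d\quad\text{if }\theta\ge\theta_c .$$

Within this range, the shape is therefore below that of random search exactly when $\theta<\theta_c$. We make no claim for $\theta\le\theta_0$, but we give conditions under which $\theta_0=0$. To our knowledge, no such limit law was known for a step-size adaptive strategy with growing $n$.

Several ingredients come from earlier work. Durrett (1979) studied the extremes of exponentially many independent random walks, where an equation of the above type already appears. Korshunov (2004) treated large deviations of asymptotically homogeneous chains on the line. We use the spectral method described in Hennion and Hervé (2001), and a comparison with the leading term as in Gissler (2026). The error of that comparison need not be summable along our runs. We handle this with a binomial smoothing of time (Lemma 4), in the spirit of the ratio limit theorems of Kesten (1963) and Kingman and Orey (1964).

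Section 2 describes the strategy near the optimum. Section 3 contains the limit theorems. Section 4 determines the range of the shape and its value for many offspring.

## 2. The Evolution Strategy Near the Optimum

### 2.1. The Strategy and the Objective Function

We place the minimum at the origin and take $g_{\min}=0$. The following condition is assumed throughout.

**(G)** The function $g:\mathbb R^d\to\mathbb R$ is Borel, $\inf_{|x|\ge\varepsilon}g(x)>0$ for every $\varepsilon>0$, $g(0)=0$, and $g(x)=Q(x)+o(|x|^p)$ as $x\to0$. Here $p>0$, and $Q$ is continuous, positive outside the origin, and satisfies $Q(ax)=a^pQ(x)$ for $a>0$.

A nondegenerate Hessian corresponds to $p=2$ and a quadratic $Q$. The function $Q$ itself satisfies (G), and its level sets are null sets by homogeneity.

Fix an integer $\lambda\ge2$ and $\tau>0$. The state of the strategy is $W_t=(X_t,\sigma_t)\in\mathbb R^d\times(0,\infty)$. The initial step size $\sigma_0$ is a constant, and $X_0$ has any distribution. One step from $w=(x,\sigma)$ is as follows.

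1. Draw independent $\log\eta_i\sim N(0,\tau^2)$ and $N_i\sim N(0,I_d)$, $i\le\lambda$.
2. Form the offspring $(x+\sigma\eta_iN_i,\ \sigma\eta_i)$.
3. Move to the offspring whose position has the smallest value of $g$, breaking ties by index.

The outcome is $Y_n=\min_{1\le t\le n}g(X_t)$, with distribution function $F_n$. The second strategy of Hüsler *et al.* has $\lambda=6$ and, in their notation, $\tau=\delta/2$.

Let $P$ be the transition kernel and $\mu_t$ the law of $W_t$. We write $P_Q$, $\mathbb P^Q$ and $\mathbb E^Q$ when the strategy is run on $Q$. As coordinates of a state we use

$$\ell(w)=|x|+\sigma,\qquad z(w)=x/\sigma ,$$

and we put $\ell_t=\ell(W_t)$, $Z_t=z(W_t)$ and $V_s=\ell^{-s}$. For a function $\varphi$ of the state let $\varphi_r(w)=\varphi(w/r)$. Homogeneity gives $P_Q(\varphi_r)=(P_Q\varphi)_r$. The letter $C$ denotes finite positive constants that may change from line to line.

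The density of $P_Q(w,dw')$ is that of one offspring multiplied by $\lambda\,\mathbb P\{Q(x+\sigma\eta_1N_1)>Q(x')\}^{\lambda-1}$. It is positive and jointly continuous.

### 2.2. Behavior in a Fixed Number of Steps

Let $\Gamma=\max_i(1+\eta_i+\eta_i^{-1})(1+|N_i|)$, and let $\Gamma_J$ be the product of these variables over the first $J$ steps. All moments of $\Gamma_J$ are finite. In one step, $\ell$ and $\sigma$ change by a factor in $[\Gamma^{-1},\Gamma]$, and $\ell$ changes by at most $\sigma\Gamma$. Hence, for any objective function,

$$
\begin{gathered}
L_J:=\max\Big(\frac{\ell_J}{\ell_0},\frac{\ell_0}{\ell_J}\Big)\le\Gamma_J,\qquad 1+|Z_J|\le\Gamma_J^2(1+|Z_0|),\\
\Big|\frac{\ell_J}{\ell_0}-1\Big|\le\frac{J\,\Gamma_J^3}{1+\max(|Z_0|,|Z_J|)} .
\end{gathered}\tag{1}
$$

Let $f_w$ be the density of the position of one offspring of $w$. Put $A_u=\{g\le u\}$ and $H_u(w)=\mathbb P_w\{X_1\in A_u\}$. Let $c_Q$ be the volume of $\{Q\le1\}$.

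**LEMMA 1** *Fix $J\ge1$, $a\ge0$ and $y>0$.*

*(a) As $R\to\infty$, $\mathbb E_w[L_J^a;\ \max(|Z_0|,|Z_J|)>R]\le1+o(1)$ uniformly in $w$.*

*(b) Let $\ell(w)\to0$ with $|z(w)|\le R$. Uniformly in such $w$, the runs on $g$ and on $Q$ from $w$ with the same mutations agree for $J$ steps with probability tending to one.*

*(c) Let $\gamma_w$ be the uniform distribution on $O_w=\{w':2\le|z(w')|\le3,\ \ell(w)/2\le\ell(w')\le\ell(w)\}$. There are $c,\ell_*>0$ such that $P(w'',\cdot)$ and $P_Q(w'',\cdot)$ both dominate $2c\gamma_w$ whenever $|z(w)|\le1$, $\ell(w)\le\ell_*$ and $w''\in O_w\cup\{w\}$.*

*(d) We have $f_w(0)\le CV_d(w)$, and $f_w(0)\ge C^{-1}V_d(w)$ if $|z(w)|\le1$. If $u=yr^p$ and $r\to0$, then $|A_u|\sim c_Qy^{d/p}r^d$. For small $r$, all $w$ and $0\le\kappa\le1$,*

$$H_u\le C\min\{1,(r/\ell)^d\},\qquad \big|H_u(w)-\lambda|A_u|f_w(0)\big|\le C(r/\ell)^{d+\kappa}.\tag{2}$$

**Proof:** (a) This follows from (1) by dominated convergence.

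(b) By compactness it suffices to consider a sequence with $w/\ell(w)\to w_\infty$. Almost surely there are no ties in the run on $Q$ from $w_\infty$. Since $\ell^{-p}g(\ell\,\cdot)\to Q$ locally uniformly, both runs eventually select the same first $J$ indices as that run.

(c) By scaling and compactness, the law of the first offspring of $w''$ dominates a fixed multiple of $\gamma_w$. Choose $A$ so large that, for small $\ell=\ell(w)$, the values of $g$ on $\{A\ell\le|x|\le2A\ell\}$ exceed those on $\{|x|\le\ell\}$, and likewise for $Q$. Independently of the first offspring, all the others fall in this shell with probability bounded below.

(d) The density $q$ of $\eta_1N_1$ is positive and smooth. Since $\eta_1$ and $1/\eta_1$ have all moments, $q(\xi)+|\nabla q(\xi)|\le C(1+|\xi|)^{-d-1}$. Now $f_w(\xi)=\sigma^{-d}q((\xi-x)/\sigma)$. This gives the lower bound, and also $f_w\le C\ell^{-d}$ and $|\nabla f_w|\le C\ell^{-d-1}$ on $\{|\xi|\le\ell/2\}$.

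By (G), the sets $r^{-1}A_u$ lie in a fixed ball, of radius $R_0$ say, and their indicators converge a.e. to that of $\{Q\le y\}$. This gives the volume. For $\ell\ge2R_0r$, (2) follows from $H_u(w)=1-(1-\int_{A_u}f_w)^\lambda$. For $\ell<2R_0r$, both $H_u$ and $|A_u|f_w(0)$ are at most $C(r/\ell)^{d+\kappa}$. ∎

By (1) and the Cauchy–Schwarz inequality, part (b) also shows that $P^J\varphi(w)-P_Q^J\varphi(w)\to0$, uniformly over all Borel $\varphi$ with $|\varphi(w')|\le\max\{\ell(w')/\ell(w),\ell(w)/\ell(w')\}^a$. We shall use it in this form too.

### 2.3. Behavior on the Leading Term

On the bounded Borel functions $b:\mathbb R^d\to\mathbb C$, with the supremum norm, define

$$K_\zeta b(z)=\mathbb E^Q_w\big[(\ell_0/\ell_1)^\zeta\, b(Z_1)\big],\qquad z(w)=z,\quad\zeta\in\mathbb C .$$

Equivalently, $P_Q(\ell^{-\zeta}b)=\ell^{-\zeta}K_\zeta b$. By (1), $K_\zeta$ is an entire function of $\zeta$. For $s\ge0$ the logarithm of the spectral radius of $K_s$ is

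$$\Lambda(s)=\lim_{n\to\infty}\frac1n\log\sup_w\mathbb E_w^Q(\ell_0/\ell_n)^s .$$

Put $s_0=\sup\{s\ge0:\Lambda(s)=0\}$, and let $\Lambda'$ denote the right derivative.

We use three standard facts (Kato, 1966; Schaefer, 1974).

- If an operator is the sum of a compact operator and one of norm $a$, its spectrum outside the closed disc of radius $a$ consists of isolated eigenvalues of finite algebraic multiplicity.
- The spectral radius of a positive operator on a Banach lattice belongs to its spectrum. If it is a pole of the resolvent, it has a nonnegative eigenvector and a nonnegative eigenfunctional.
- Under analytic perturbation, an isolated simple eigenvalue and its projection vary analytically, and the rest of the spectrum varies upper semicontinuously.

**LEMMA 2** *The function $\Lambda$ is convex and nondecreasing, $\Lambda(0)=0$, and $s_0<\infty$. On $(s_0,\infty)$ it is analytic, and $\Lambda'$ is positive and strictly increasing. Let $s>s_0$ and $\rho=e^{\Lambda(s)}$.*

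*(a) In norm, $\rho^{-n}K_s^n\to\Pi$, where $\Pi b=\nu(b)h$. Here $h$ is positive and continuous, $\nu$ is a finite measure equivalent to Lebesgue measure, and $\nu(h)=1$.*

*(b) For some $\kappa_0>0$, $(\rho-K_\zeta)^{-1}$ is holomorphic on $|\operatorname{Re}\zeta-s|\le2\kappa_0$, except for a simple pole at $s$ whose residue is a multiple of $\Pi$. It is bounded on this strip away from $s$.*

**Proof:** Convexity follows from Hölder's inequality. By (1), $K_s^n1(z)\to1$ as $|z|\to\infty$, so $\Lambda\ge0=\Lambda(0)$. For any $a>0$, a step from $|Z_0|\le1$ leads to $\{|Z_1|\le1,\ \ell_1\le e^{-a}\ell_0\}$ with probability bounded below. Hence $\Lambda(s)/s\to\infty$.

Split $K_\zeta=K_\zeta'+K_\zeta''$ with $K'_\zeta=1_{\{|z|\le R\}}K_\zeta$. Take the transition density from the state with coordinates $(1,z)$ and multiply it by $\ell(w')^{-\operatorname{Re}\zeta}$. By Scheffé's lemma and (1), the product depends continuously in $L^1$ on $(z,\operatorname{Re}\zeta)$. So $K_\zeta'$ is compact by the Arzelà–Ascoli theorem. The Riemann–Lebesgue lemma in the variable $\log\ell(w')$ gives $\|K_\zeta'\|\to0$ as $|\operatorname{Im}\zeta|\to\infty$. Lemma 1(a) gives $\|K''_\zeta\|\le1+o(1)$ as $R\to\infty$. Both estimates are uniform for bounded $\operatorname{Re}\zeta$. Thus the spectrum of $K_\zeta$ outside the closed unit disc consists of isolated eigenvalues of finite multiplicity, and, with the same uniformity,

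$$\limsup_{|\operatorname{Im}\zeta|\to\infty}\|K_\zeta\|\le1 .\tag{3}$$

Since $\rho>1$, there are nonzero $h,\nu\ge0$ with $K_sh=\rho h$ and $\nu K_s=\rho\nu$. For large $R$ we have $\nu=\sum_{i\ge0}\rho^{-i-1}\nu K_s'(K_s'')^i$. By Dini's theorem, $K_s'$ maps bounded sequences decreasing to zero to sequences converging uniformly to zero. So $\nu$ is countably additive. The positivity and continuity of the transition density give the stated properties of $h$ and $\nu$, after normalization.

Suppose that $K_{s+it}b=\rho'b$ with $|\rho'|=\rho$ and $b\ne0$. Then $b$ is not a.e. zero, and $\rho|b|\le K_s|b|$. Integration against $\nu$ shows that equality holds a.e. Therefore $\ell(w')^{-it}b(z(w'))$ has a.e. constant argument where it is nonzero. This forces $t=0$ and $\nu(b)\ne0$, and hence $\rho'=\rho$. In particular $\nu$ is injective on the eigenspace, which is thus one-dimensional. There is no Jordan block, because $\nu(h)\neq0$. This proves (a).

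Perturbation theory now shows that $\Lambda$ is analytic on $(s_0,\infty)$. It is not affine there, so $\Lambda'$ is strictly increasing, and $\Lambda'(s)\ge\Lambda(s)/s>0$. Near $s$, the resolvent in (b) is the perturbed projection divided by $\rho-e^{\Lambda(\zeta)}$, plus a holomorphic term. It exists at all other points of the line $\operatorname{Re}\zeta=s$ by the preceding paragraph. Compactness and (3) give (b). ∎

### 2.4. Behavior in a Long Run

We return to $g$. With the constants of Lemma 1(c), put

$$S(w,\cdot)=c\,1_{\{|z(w)|\le1,\ \ell(w)\le\ell_*\}}\,\gamma_w,\qquad \tilde P=P-S/2 .$$

By that lemma and the choice of $O_w$,

$$P\ge2S,\qquad SP\ge cS,\qquad S^2=0.\tag{4}$$

**LEMMA 3** *Let $s\ge0$ and $\varepsilon>0$.*

*(a) For all $t\ge0$, $P^tV_s\le Ce^{(\Lambda(s)+\varepsilon)t}(1+V_s)$.*

*(b) If $s>s_0$, there is $\beta<\Lambda(s)$ with $\tilde P^tV_s\le Ce^{\beta t}(1+V_s)$ for all $t\ge0$.*

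*(c) If $s>s_0$, then $\mu_t(V_s;\,|z|\le1)\ge C^{-1}e^{(\Lambda(s)-\varepsilon)t}$ for all $t\ge1$.*

**Proof:** (a) Choose $J$ with $\|K_s^J\|+2\le e^{(\Lambda(s)+\varepsilon)J}$. For large $R$, Lemma 1(a) gives $P^JV_s\le2V_s$ on $\{|z|>R\}$. For small $\delta$, Lemma 1(b) gives $P^JV_s\le(\|K_s^J\|+1)V_s$ on $\{|z|\le R,\ \ell\le\delta\}$. On $\{\ell>\delta\}$, $P^JV_s$ is bounded by (1). Hence

$$P^JV_s\le e^{(\Lambda(s)+\varepsilon)J}V_s+C .$$

Iterate this, and use $PV_s\le CV_s$ for the remaining steps.

(b) Let $S_Q$ be defined like $S$ but without the restriction $\ell\le\ell_*$. The kernel $\tilde P_Q=P_Q-S_Q/2$ is nonnegative by scaling. It corresponds to the positive operator $\tilde K=K_s-S_s/2$, where $S_sb=\ell^sS_Q(\ell^{-s}b)$. With $\rho=e^{\Lambda(s)}$,

$$0\le\rho^{-2J-1}\tilde K^{2J+1}\le\rho^{-2J-1}K_s^J\tilde KK_s^J\longrightarrow\Big(1-\frac{\nu(S_sh)}{2\rho}\Big)\Pi\qquad(J\to\infty).$$

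The limit has spectral radius less than one. By upper semicontinuity and monotonicity of the spectral radius, that of $\tilde K$ is less than $e^\beta$ for some $\beta\in(0,\Lambda(s))$.

On $\{\ell\le\ell_*\}$ we have $\tilde P-\tilde P_Q=P-P_Q$. Telescoping, (1) and Lemma 1(b) show that $\tilde P^J(w,\cdot)-\tilde P_Q^J(w,\cdot)\to0$ in total variation as $\ell(w)\to0$, uniformly for $|z(w)|\le R$. Since $\tilde P\le P$ and $\tilde P_Q\le P_Q$, the proof of (a) now applies with $\tilde K$ and $\beta$.

(c) By Lemma 2(a), choose $J$ with $K_s^J1_{\{|z|\le1\}}\ge e^{(\Lambda(s)-\varepsilon)J}+2$ on $\{|z|\le1\}$. Paths with $\ell_J>\ell_0$ contribute at most $1$ to the left side. Replacing $Q$ by $g$ loses at most $1$ more if $\ell_0\le\delta$ and $\delta$ is small. So $\varphi=V_s1_{\{|z|\le1,\ \ell\le\delta\}}$ satisfies $P^J\varphi\ge e^{(\Lambda(s)-\varepsilon)J}\varphi$. Finally, $\mu_t(\varphi)>0$ for $1\le t\le J$, because all offspring fall in any given nonempty open set with positive probability. ∎

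Note that $\mu_0(V_s)\le\sigma_0^{-s}$. The next lemma sharpens these logarithmic estimates to a ratio estimate. The idea is that, by (4), a transition according to $S$ can be made in either one step or two.

**LEMMA 4** *Let $s>s_0$ and $\rho=e^{\Lambda(s)}$. For every $\varepsilon>0$ there are $C$ and $\rho_1\in(1,\rho)$ such that, for all $t\ge0$ and all Borel $\varphi$ with $0\le\varphi\le V_s$,*

$$|\mu_{t+1}(\varphi)-\rho\mu_t(\varphi)|\le\varepsilon\mu_t(\varphi)+C\rho_1^t .$$

**Proof:** For $a\in\{1/2,1\}$ let $P_a=P-(1-a)S$. Since $S^2=0$, we have the identity of formal power series

$$(I+\xi S)(I-\xi P_a)=I-(a\xi+c\xi^2)S-R_\xi,\qquad R_\xi=\xi(P-2S)+\xi^2(SP-cS).$$

The coefficients of $R_\xi$ are nonnegative by (4). It follows that

$$\sum_t\xi^t\mu_0P_a^t=\mu_0\sum_m\big[(a\xi+c\xi^2)S+R_\xi\big]^m(I+\xi S)=\sum_{B,i\ge0}(a\xi+c\xi^2)^B\xi^i\,\Phi_{B,i},$$

with nonnegative measures $\Phi_{B,i}$ that do not depend on $a$. Putting $\Phi_{B,i}=0$ for $i<0$, we get

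$$\mu_0P_a^t=\sum_{B,j}\binom Bj a^{B-j}c^j\,\Phi_{B,t-B-j}.\tag{5}$$

Let $\vartheta=c/(c+\rho)$, and fix $\delta>0$ with $2^\delta e^\beta<\rho$. Given $\Delta>0$, call $(B,j)$ *good* at time $t$ if $B\ge\delta t$ and $|j-\vartheta B|\le\Delta B$. We claim that the other terms of (5), with $a=1$, contribute at most $C\rho_1^t$ to $\mu_t(V_s)$, for some $\rho_1<\rho$ depending on $\Delta$.

By comparison with $a=1/2$, the terms with $B<\delta t$ contribute at most $2^{\delta t}\mu_0\tilde P^tV_s$. By Lemma 3(b), this is at most $C(2^\delta e^\beta)^t$.

For the rest, take a real $\xi\in(0,1/\rho)$ with $|c\xi/(1+c\xi)-\vartheta|\le\Delta/2$. If $|j-\vartheta B|>\Delta B$, Hoeffding's inequality for the binomial distribution gives

$$\binom Bj(c\xi)^j\le e^{-\Delta^2B/2}(1+c\xi)^B .$$

So the terms of this kind with $B\ge\delta t$ contribute at most

$$\xi^{-t}e^{-\Delta^2\delta t/2}\sum_{B,i}(\xi+c\xi^2)^B\xi^i\Phi_{B,i}(V_s)=\xi^{-t}e^{-\Delta^2\delta t/2}\sum_m\xi^m\mu_m(V_s).$$

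The last series converges by Lemma 3(a). Taking $\xi$ close enough to $1/\rho$ proves the claim.

Now pair the term $(B,j)$ of $\mu_t$ with the term $(B,j+1)$ of $\mu_{t+1}$, for $j\ge-1$. Both are multiples of the same measure. If $(B,j)$ is good, the ratio of the coefficients is $c(B-j)/(j+1)$. For small $\Delta$ and large $t$, this is within $\varepsilon$ of $c(1-\vartheta)/\vartheta=\rho$. If $(B,j)$ is not good and $t$ is large, then $(B,j+1)$ is not good at time $t+1$ for the tolerance $\Delta/2$. The claim bounds both remaining sums. Small values of $t$ are absorbed in $C$. ∎

We can now describe the law of $W_n$ at exponentially small distances from the optimum.

**LEMMA 5** *Let $s>s_0$, $\rho=e^{\Lambda(s)}$ and $0<\kappa\le\min(\kappa_0,s)$. Let $n\to\infty$ and $n^{-1}\log(1/r)\to\Lambda'(s)$. Put*

$$U=\min(V_{s-\kappa},V_{s+\kappa}),\qquad m_n=\mu_n(U_r),\qquad \omega(d\ell,dz)=\ell^{s-1}d\ell\,\nu(dz).$$

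*(a) We have $m_n=r^s\rho^ne^{o(n)}$.*

*(b) For every fixed integer $j$, $\mu_{n-j}(\varphi)=\rho^{-j}\mu_n(\varphi)+o(m_n)$ uniformly in $|\varphi|\le U_r$. Moreover, uniformly in $0\le\varphi\le r^sV_s$ and $J\ge0$,*

$$\sum_{J<j\le n}\mu_{n-j}(\varphi)\le C\rho^{-J/2}\mu_{n-1}(\varphi)+o(m_n).\tag{6}$$

*(c) The probability measures $m_n^{-1}U(w)\,\mathbb P\{W_n/r\in dw\}$ converge weakly to $U\omega/\omega(U)$.*

**Proof:** (a) By Lemma 3, $n^{-1}\log\mu_n(V_{s'})\to\Lambda(s')$ for $s'$ near $s$. Let $\hat\mu_n=V_s\mu_n/\mu_n(V_s)$. Since $\Lambda$ is differentiable at $s$, the exponential Chebyshev inequality gives $n^{-1}\log(1/\ell)\to\Lambda'(s)$ in $\hat\mu_n$-probability. The assertion follows from

$$m_n=r^s\mu_n(V_s)\,\hat\mu_n\big(e^{-\kappa|\log(\ell/r)|}\big).$$

(b) We have $U_r\le r^sV_s$, and $nr^s\rho_1^n=o(m_n)$ for every $\rho_1<\rho$. The first assertion follows from Lemma 4, applied first to $U_r$ and then to the positive and negative parts of $\operatorname{Re}\varphi$ and $\operatorname{Im}\varphi$. With $\varepsilon=\rho-\rho^{1/2}$, the same lemma gives $\mu_t(\varphi)\le\rho^{-1/2}\mu_{t+1}(\varphi)+Cr^s\rho_1^t$. Iteration and summation give (6).

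(c) Note that $U_r(W_J)\le L_J^{s+\kappa}U_r(W_0)$. For fixed $J$ and large $R$, Lemma 1(a) therefore gives $P^J(U_r1_{\{|z|>R\}})\le2U_r$. Thus

$$\mu_n(U_r;\,|z|>R)\le2\mu_{n-J}(U_r)=(2\rho^{-J}+o(1))\,m_n .$$

Also $\mu_n(U_r;\,\ell>\delta)\le(r/\delta)^{s+\kappa}=o(m_n)$ for each $\delta>0$.

Let $\psi$ be Borel with $|\psi|\le CU$. The difference $|P\psi_r-P_Q\psi_r|$ is at most $CU_r$ everywhere. By Lemma 1(b), it is at most $\varepsilon U_r$ on $\{|z|\le R,\ \ell\le\delta\}$ if $\delta$ is small. Its $\mu_n$-integral is therefore $o(m_n)$. Together with (b) for $j=-1$, this yields

$$\mu_n\big((\rho\psi-P_Q\psi)_r\big)=o(m_n).\tag{7}$$

Now let $\chi\in C_c^\infty(0,\infty)$ and $b\in C_c(\mathbb R^d)$. Put $\varphi=\chi(\ell)b(z)-aU$ with $a=\omega(\chi b)/\omega(U)$. We solve $\rho\psi-P_Q\psi=\varphi$. The Mellin transform

$$\hat\varphi(\zeta)=\int_0^\infty\varphi(\ell,\cdot)\,\ell^{\zeta-1}d\ell=\hat\chi(\zeta)\,b-\frac{2a\kappa}{\kappa^2-(\zeta-s)^2}$$

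extends meromorphically and is $O(|\zeta|^{-2})$ at infinity in vertical strips. Moreover $\nu(\hat\varphi(s))=\omega(\varphi)=0$. By Lemma 2(b), $\Psi(\zeta)=(\rho-K_\zeta)^{-1}\hat\varphi(\zeta)$ thus has no pole at $s$. In the strip $|\operatorname{Re}\zeta-s|\le2\kappa$ its only possible singularities are simple poles at $s\pm\kappa$, and it is $O(|\zeta|^{-2})$ at infinity. Define

$$\psi(\ell,z)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=s}\ell^{-\zeta}\,\Psi(\zeta)(z)\,d\zeta .$$

Fubini's theorem and Mellin inversion give $\rho\psi-P_Q\psi=\varphi$. Move the line of integration to $s+2\kappa$ when $\ell\ge1$, and to $s-2\kappa$ when $\ell<1$. The residue and the new integral are both $O(U)$, so $|\psi|\le CU$.

By (7), $\mu_n((\chi b)_r)/m_n\to\omega(\chi b)/\omega(U)$. This proves vague convergence of the measures in (c). The limit is a probability measure, so the convergence is weak. ∎

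## 3. Analytical Results

The runs are independent, so

$$\mathbb P\{M_{n,k}>u\}=(1-F_n(u))^k.\tag{8}$$

We therefore first determine the lower tail of one outcome, allowing $n$ to vary with the level. Put $v_0=\Lambda'(\min(s_0,d))$ and

$$D_n=\lambda\sum_{t=0}^{n-1}\mathbb E f_{W_t}(0).$$

Thus $D_n$ is the sum of the densities at the optimum of all offspring of one run.

**THEOREM 1** *Assume (G). Let $r\to0$ and $n^{-1}\log(1/r)\to v\in(v_0,\infty]$. If $v<\Lambda'(d)$, define $s\in(s_0,d)$ by $\Lambda'(s)=v$. Otherwise put $s=d$. Then for every $y>0$*

$$F_n(yr^p)/F_n(r^p)\to y^{s/p}.$$

*If $v<\infty$, then $n^{-1}\log F_n(r^p)\to\Lambda(s)-sv$. If $v>\Lambda'(d)$, then $F_n(r^p)\sim c_QD_nr^d$.*

**Proof:** Put $u=yr^p$, and call $t\in\{1,\dots,n\}$ a hit if $X_t\in A_u$. Then $F_n(u)$ is the probability of at least one hit, and the mean number of hits is $E_n(u)=\sum_{t<n}\mu_t(H_u)$.

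*Case 1: $v<\Lambda'(d)$.* Use Lemma 5 with $\kappa\le d-s$, so that $H_u\le CU_r$ by (2). For fixed $J$ let

$$\varphi^{J,y}(w)=\mathbb P^Q_w\Big\{\min_{1\le t\le J}Q(X_t)\le y\Big\}.$$

This function is positive and continuous. It is at most $C_JU$, by (1) and by (2) for $Q$. Homogeneity gives $\varphi^{J,y}(w)=\varphi^{J,1}(y^{-1/p}w)$, and hence $\omega(\varphi^{J,y})=y^{s/p}\omega(\varphi^{J,1})$.

For the run on $g$ from $w$, the probability of a hit within $J$ steps is at most $C_JU_r(w)$. It equals $\varphi^{J,y}(w/r)+o(1)$, uniformly for $w/r$ in compact subsets of the state space. This follows from the argument for Lemma 1(b), since $\{Q=y\}$ is a null set. By Lemma 5(b) and (c), the probability of a hit in the last $J$ steps of the run is therefore

$$(c_Jy^{s/p}+o(1))\,m_n,\qquad c_J=\rho^{-J}\omega(\varphi^{J,1})/\omega(U)>0 .$$

By (6), an earlier hit has probability at most $(C\rho^{-J/2}+o(1))m_n$, with $C$ independent of $J$. The $c_J$ are nondecreasing, since the corresponding events increase. They are bounded by (6) with $J=0$. So $F_n(u)/m_n\to c_\infty y^{s/p}$ with $0<c_\infty<\infty$. Lemma 5(a) gives the logarithmic rate.

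*A bound for pairs of hits.* Let $0<\kappa\le1/2$, $\varepsilon>0$ and $\bar\ell=\min(\ell,1)$. By (2) and Lemma 3(a), for $j\ge1$,

$$P^{j-1}H_u\le Ce^{(\Lambda(d)+\varepsilon)j}\min\{1,(r/\bar\ell)^d\}.$$

We have $1/\bar\ell_1\le\Gamma/\bar\ell_0$, and $\mathbb E_w[\Gamma^d;X_1\in A_u]\le CH_u(w)^{1/2}$ by the Cauchy–Schwarz inequality. Since $3d/2\ge d+\kappa$, it follows that

$$\mathbb P_w\{X_1\in A_u,\ X_{1+j}\in A_u\}\le Ce^{(\Lambda(d)+\varepsilon)j}\min\{1,(r/\bar\ell(w))^{d+\kappa}\}.\tag{9}$$

*Case 2: $v=\Lambda'(d)$.* Since $v>v_0$, we have $d>s_0$. Use Lemma 5 with $s=d$ and $\kappa\le1/2$. By (2),

$$H_u(w)=\lambda|A_u|f_w(0)1_{\{\ell>r\}}+O(U_r).$$

Hence (6) gives

$$E_n(u)=|A_u|D_n'+O(m_n),\qquad D_n'=\lambda\sum_{t<n}\mathbb E[f_{W_t}(0);\ \ell_t>r].$$

The quantity $D_n'$ does not depend on $y$. The function $\ell^{-d}1_{\{\ell>1,\ |z|<1\}}$ has infinite $\omega$-integral. Approximate it from below by continuous functions of compact support, and keep only the term $t=n-1$ in $D'_n$. Lemmas 1(d) and 5 then give $r^dD_n'/m_n\to\infty$. Thus $E_n(u)\sim|A_u|D_n'$ and $m_n=o(E_n(u))$.

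By (6), the mean number of hits before the last $J$ steps is at most $(C\rho^{-J/2}+o(1))E_n(u)$. For $j\le J$, the bound (9) is at most $C_J(U_r+r^{d+\kappa})$. So the mean number of pairs of hits in the last $J$ steps is $O(m_n)$. Bonferroni's inequality for these steps, followed by $J\to\infty$, gives $F_n(u)\sim E_n(u)$.

The ratio limit now follows from Lemma 1(d). The logarithmic rate follows from $m_n\le E_n(u)\le Cr^de^{(\Lambda(d)+\varepsilon)n}$, which holds eventually for every $\varepsilon>0$.

*Case 3: $v>\Lambda'(d)$.* Here $n$ may be bounded. Lemmas 1(d) and 3 give, for every $\varepsilon>0$ and all $n\ge1$,

$$C^{-1}e^{(\Lambda(d)-\varepsilon)n}\le D_n\le Ce^{(\Lambda(d)+\varepsilon)n}.\tag{10}$$

If $\Lambda(d)=0$ or $n=1$, the lower bound is just $D_n\ge D_1>0$. Choose $\kappa\in(0,1/2]$ and $\varepsilon>0$ with

$$\Lambda(d+\kappa)-\Lambda(d)+3\varepsilon<\kappa v .$$

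By (2), (9) and Lemma 3(a), both $\big|E_n(u)-|A_u|D_n\big|$ and the mean number of pairs of hits are at most

$$Cn^2r^{d+\kappa}e^{(\Lambda(d+\kappa)+\varepsilon)n}=o(r^dD_n).$$

Bonferroni's inequality gives $F_n(u)\sim|A_u|D_n$. Lemma 1(d) and (10) complete the proof. ∎

To state the limit law, put

$$T(s)=s\Lambda'(s)-\Lambda(s),\qquad\theta_0=T(\min(s_0,d)),\qquad\theta_c=T(d).$$

By Lemma 2, $T$ is nonnegative and nondecreasing, and it is continuous and strictly increasing on $[s_0,\infty)$. For $\theta_0<\theta<\theta_c$ let $s(\theta)\in(s_0,d)$ be the solution of $T(s)=\theta$. For $\theta\ge\theta_c$ put $s(\theta)=d$. These quantities depend only on $Q$, $\lambda$ and $\tau$.

**THEOREM 2** *Assume (G). Let $k\to\infty$, and let $n=n(k)\ge1$ satisfy $(\log k)/n\to\theta\in(\theta_0,\infty]$. Put $a_k=\inf\{u:F_n(u)\ge1/k\}$. Then for every $y>0$*

$$\mathbb P\{M_{n,k}\le a_ky\}\to1-\exp\big(-y^{s(\theta)/p}\big).$$

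*If $\theta<\infty$, then*

$$\frac1n\log a_k\to-\,p\,\frac{\theta+\Lambda(s(\theta))}{s(\theta)} .$$

*If $\theta>\theta_c$, then $a_k\sim(c_QkD_n)^{-p/d}$.*

**Proof:** We have $a_k>0$, because $F_n(0)=0$. Put $r_k=a_k^{1/p}$, and let $I(v)=sv-\Lambda(s)$ with $s$ as in Theorem 1. Then $I(\Lambda'(s))=T(s)$ for $s_0<s\le d$, and $I(v)=\theta_c+d(v-\Lambda'(d))$ for $v>\Lambda'(d)$. So $I$ is an increasing homeomorphism from $(v_0,\infty)$ onto $(\theta_0,\infty)$.

Let $\theta<\infty$ and $v=I^{-1}(\theta)$. For small $\varepsilon>0$, Theorem 1 shows that $kF_n(r^p)$ tends to $0$ for $r=e^{-(v+\varepsilon)n}$ and to $\infty$ for $r=e^{-(v-\varepsilon)n}$. Hence $n^{-1}\log(1/r_k)\to v$, which is the stated rate.

Let $\theta=\infty$. By Theorem 1 with $n=1$, we have $F_n(u)\ge F_1(u)\ge C^{-1}u^{d/p}$ for small $u$. So $r_k\le Ck^{-1/d}$ and $n^{-1}\log(1/r_k)\to\infty$.

In both cases Theorem 1 gives $F_n(a_ky)/F_n(a_k)\to y^{s(\theta)/p}$. For $y<1$ we have $F_n(a_ky)<1/k\le F_n(a_k)$. Letting $y\uparrow1$ shows that $kF_n(a_k)\to1$. The limit law follows from (8), and the last assertion follows from that of Theorem 1. ∎

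**EXAMPLE 1** (Random search) Suppose that $X_0$ has a density $f$ that is positive and continuous at the origin, and count $g(X_0)$ in the outcome. This adds

$$\mathbb P\{X_0\in A_u\}-\mathbb P\{X_0\in A_u,\ Y_n\le u\}$$

to $F_n(u)$. In Cases 1 and 2 the addition is $O(r^d)=o(m_n)$. In Case 3 the first term is asymptotic to $f(0)|A_u|$, and the second is $O(r^{2d}e^{(\Lambda(d)+\varepsilon)n})=o(r^dD_n)$. So Theorem 2 holds with $D_n$ replaced by $f(0)+D_n$.

This formula also holds for $n=0$, where $D_0=0$ and the $k$ runs are a random search. For quadratic $Q$ it is then Theorem 3 of Hüsler *et al.* (2003). Thus their normalization carries over to the dependent steps of the strategy for all $\theta>\theta_c$, whereas for $\theta_0<\theta<\theta_c$ even the shape is different.

**EXAMPLE 2** (Constant step size) The first strategy of Hüsler *et al.* has $\tau=0$. Then $\ell_t\ge\sigma_0$, so Lemma 3(a) and (10) hold with $\Lambda\equiv0$ along the run. The estimates (1) and Lemma 1(d) remain valid, and Case 3 uses nothing else. The limit is therefore Weibull with shape $d/p$ for every $\theta\in(0,\infty]$. In this range a smaller shape requires adaptation of the step size.

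## 4. The Range of the Shape Parameter

If $s_0=0$, then $\theta_0=0<\theta_c$. In that case Theorem 2 covers all $\theta\in(0,\infty]$, and the shape increases continuously from $0$ to $d/p$ as $\theta$ runs through $(0,\theta_c]$. We give two sufficient conditions for this, and compute the shape for many offspring.

**THEOREM 3** *Let $Q$ be as in (G), and fix $\tau>0$.*

*(a) Suppose that the run on $Q$ from some state satisfies $\limsup_n n^{-1}\log\ell_n<0$ with positive probability. Then $s_0=0$.*

*(b) If $Q^{1/p}$ is a norm, in particular if $Q$ is quadratic, then $s_0=0$ for all sufficiently large $\lambda$.*

*(c) As $\lambda\to\infty$, we have $\theta_0\to0$, $\theta_c\to\tau^2d^2/2$, and for every $\theta>0$*

$$\frac{s(\theta)}p\to\frac1p\min\Big(d,\frac{\sqrt{2\theta}}\tau\Big).$$

**Proof:** (a) For some $a>0$ and all large $n$, $\mathbb P^Q_w\{\ell_n\le e^{-an}\}\ge a$. Hence $\Lambda(s)\ge as$.

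For the other parts, consider one step on $Q$ from $(z,1)$. Let $\xi=X_1-z$ and $\eta=\sigma_1$. Selection depends only on the positions of the offspring. Given these positions, $\eta$ therefore has the conditional law of $\eta_1$ given $\eta_1N_1=\xi$. This law depends only on $a=|\xi|$, and we write $\langle\cdot\rangle_a$ for its expectation.

For $a=0$ the law is that of $\log\eta\sim N(-d\tau^2,\tau^2)$. For general $a$ its density relative to this law is proportional to $e^{-a^2/(2\eta^2)}$. So it increases stochastically with $a$ and escapes to infinity as $a\to\infty$. Consequently $m(a)=\langle\log\eta\rangle_a$ is continuous and increases from $-d\tau^2$ to $\infty$. On $\{\eta>1+a\}$ the weight $e^{-a^2/(2\eta^2)}$ lies in $[e^{-1/2},1]$. The normal tail of $\log\eta$ thus gives

$$\langle\eta\rangle_a\le1+a+e^{1/2}\langle\eta\mid\eta>1+a\rangle_0\le C(1+a).\tag{11}$$

(b) Write $\|x\|=Q(x)^{1/p}$, and consider

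$$\Theta(w)=2\log(\varepsilon\sigma+\|x\|)-\log\sigma\ \ge\ \log\ell(w)-C_\varepsilon .$$

Its increment in the step from $(z,1)$ is

$$\Delta\Theta=2\log\frac{\varepsilon\eta+\|X_1\|}{\varepsilon+\|z\|}-\log\eta .$$

For $A\ge1$ let $\xi_z=-\min(A,\|z\|)\,z/\|z\|$, with $\xi_0=0$. Then

$$\|X_1\|\le(\|z\|-A)^++e_\lambda,\qquad e_\lambda=\min_{i\le\lambda}\|\eta_iN_i-\xi_z\| .$$

Since $\|\xi_z\|\le A$, Dini's theorem gives $\mathbb Ee_\lambda\to0$ uniformly in $z$ as $\lambda\to\infty$.

If $\|z\|\ge A$, then $A-e_\lambda\le\|\xi\|\le2\|z\|+e_\lambda$. Fix $A$ large. For all large $\lambda$ we then have $\mathbb E\log\eta=\mathbb Em(|\xi|)\ge3$ and $\mathbb E\|X_1\|\le\|z\|$, and (11) gives $\mathbb E\eta\le C\|z\|$. By Jensen's inequality,

$$\mathbb E\,\Delta\Theta\le2\log(1+C\varepsilon)-3\le-1$$

for small $\varepsilon$.

If $\|z\|\le A$, then $\mathbb E\|X_1\|\to0$ uniformly, and

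$$\mathbb E\,\Delta\Theta\le\mathbb Em(|\xi|)+2\log\frac{\varepsilon}{\varepsilon+\|z\|}+\frac2\varepsilon\langle\eta^{-1}\rangle_0\,\mathbb E\|X_1\| .$$

As $\lambda\to\infty$, the right side tends uniformly to $m(|z|)+2\log(\varepsilon/(\varepsilon+\|z\|))$. Fix $\varepsilon$ so small that this is at most $-d\tau^2/2$ on $\{\|z\|\le A\}$.

Thus, for large $\lambda$, the mean increment is at most some $-a<0$ for all $z$, and by scaling from all states. So $\mathbb E^Q_w\log\ell_n\le C-an$, and Jensen's inequality gives $\Lambda(s)\ge as$.

(c) Put $\Lambda_\infty(s)=\log\langle\eta^{-s}\rangle_0=\tau^2(ds+s^2/2)$. By stochastic monotonicity, the run from $(0,1)$ satisfies

$$K_s^n1(0)\le\mathbb E^Q\sigma_n^{-s}\le e^{n\Lambda_\infty(s)} .$$

Lemma 2(a) gives $\Lambda(s)\le\Lambda_\infty(s)$ for $s>s_0$, and for $s\le s_0$ this is trivial.

Conversely, let $|z|\le\varepsilon\le1$. Then

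$$\mathbb E[\eta^{-s};\,|Z_1|\le\varepsilon]\ge\mathbb P\{|X_1|\le\varepsilon^2\}\,\inf_{a\le2\varepsilon}\big\langle\eta^{-s}1_{\{\eta\ge\varepsilon\}}\big\rangle_a .$$

The probability tends to one as $\lambda\to\infty$, uniformly in these $z$. The infimum tends to $e^{\Lambda_\infty(s)}$ as $\varepsilon\to0$. Iterating over paths with all $|Z_t|\le\varepsilon$, on which $\ell_t\le2\sigma_t$, gives $\liminf_\lambda\Lambda(s)\ge\Lambda_\infty(s)$.

Hence $\Lambda\to\Lambda_\infty$ pointwise and $s_0\to0$. By convexity the right derivatives converge too, so $T(s)\to\tau^2s^2/2$ for every $s>0$. The assertions follow from the monotonicity of $T$. ∎

**EXAMPLE 3** The Rosenbrock function $(1-x_1)^2+100(x_2-x_1^2)^2$ satisfies (G) with $d=p=2$, after moving $(1,1)$ to the origin. For fixed $n$ and $k\to\infty$, both evolution strategies have shape $1$, as random search does. The smaller values estimated by Hüsler *et al.* are therefore not the limiting shapes for fixed $n$.

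For the self-adaptive strategy with large $\lambda$, every shape in $(0,1)$ does occur as a limit, with $n$ proportional to $\log k$. As $\lambda\to\infty$ the shape tends to $\min\{1,\sqrt{\theta/2}/\tau\}$. We have not determined whether $\theta_0=0$ for the value $\lambda=6$ used in their simulations.
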